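# The Price of Sparsity in Scalable Multiplex Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Russo showed that a multiplex protocol with $m$ integral layers can reject polynomial disturbances with an error bound that is uniform in the network size. For scalar integrator agents, their conditions require at least $m+1$ nonzero feedback gains, or *links*, per agent. We determine how far this number can be lowered, and what this costs in the overshoot constant $M$ of the bound. For $0<\varepsilon\le1$ and large networks of scalar Lipschitz agents, we construct protocols with $1+\varepsilon$ links per agent and $\log M=O\big(\frac{m+1}{\varepsilon}\log\frac{m+1}{\varepsilon}\big)$. For integrator agents and $\varepsilon\le1/4$, every smooth time-invariant protocol with so few links has $\log M\ge\frac{m+1}{28\varepsilon}-\log5$. With $2+\varepsilon$ links per agent one can reach $M=1$ for every $m$, and the number 2 is optimal in the same class. The constructions use delay-free, high-gain links on a topology chosen by the designer.

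**Index terms.** Large-scale systems, multiplex networks, sparse feedback, disturbance propagation, fundamental limitations.

## I. INTRODUCTION

A network is scalable if the bounds on its deviations do not deteriorate as agents are added. In [1], Xie and Russo combine this property with the rejection of polynomial disturbances by stacking $m$ integral layers on the network. They note that the layers may have different topologies, and that this can reduce the control interventions [1, Remark 5]. For scalar integrators, however, their contraction condition makes every agent use feedback in every layer. We ask how much feedback scalability needs.

### A. RELATED WORKS

*Multiplex integral control.* Separate proportional and integral graphs were used for consensus in [2], and string stable integral control is studied in [3]. Polynomial disturbances of any degree are treated in [1] and, with heterogeneous delays, in [4]. Both of these papers require the delay-free dynamics of each individual agent, together with its integrators, to be contracting.

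*Sparse stable matrices.* Zero patterns that admit a Hurwitz matrix are studied in [5], [6], and the least number of nonzero entries of an irreducible Hurwitz matrix in [7], [8]. These are the closest works on counting gains. They concern the existence of a stable matrix, whereas scalability requires control of its transient. Trade-offs between sparsity and performance can be explored numerically [9].

*Tools.* Our lower bound is an analyticity constraint in the tradition of [10]. It is related to the peaking of integrator chains [11], but holds at every convergence rate. The construction borrows pole placement by a Bézout equation, the ladder frequency transformations of classical filter theory, singular perturbations [12], high-gain scaling [13] and the van der Corput sequence [14]. Reusing one structure over many parameter ranges is also the idea behind lower bounds for parametric shortest paths; see [15]. Our last step is the Halanay argument of [1], applied to clusters of agents.

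*Summary.* We know of no earlier nearly matching bounds on the transient cost of sparse feedback in this setting.

### B. STATEMENT OF CONTRIBUTIONS

For $N$ scalar agents and $m\ge1$ integral layers:

**(i)** we prove that, for integrator agents, smooth time-invariant protocols with $(1+\varepsilon)N$ links and $\varepsilon\le1/4$ have overshoot exponential in $(m+1)/\varepsilon$;

**(ii)** we attain this exponent up to a logarithmic factor for large $N$, with delay-free linear links that tolerate Lipschitz agent dynamics and additional delayed couplings;

**(iii)** we show that two links per agent is the threshold for having no overshoot at all.

Sections II and III give the tools and the model. Section IV states the results, which are proved in the Appendix.

## II. MATHEMATICAL PRELIMINARIES

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for its induced norm and $D^+$ for the upper Dini derivative. The van der Corput sequence $\chi_1,\chi_2,\ldots\in[0,1)$ satisfies [14, Ch. 2]
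$$\big|\#\{k\le n:\chi_k<\beta\}-n\beta\big|\le1+\log_2 n\qquad(n\ge1,\ 0\le\beta\le1).\tag{1}$$

**Lemma 1** (Halanay inequality, [1, Lemma 2]). *Let $V\ge0$ be continuous and satisfy $D^+V(t)\le-aV(t)+b\sup_{[t-\tau_{\max},t]}V+c$ for $t\ge t_0$, where $b,c\ge0$. If $\lambda>0$ and $\lambda+be^{\lambda\tau_{\max}}\le a$, then*
$$V(t)\le e^{-\lambda(t-t_0)}\sup_{[t_0-\tau_{\max},t_0]}V+\frac{c}{a-b}.$$

The next two lemmas are standard estimates, proved in Appendix A in the form we need.

**Lemma 2.** *Let all eigenvalues of $F$ be real and negative, and let $\vartheta\in[2\pi/3,5\pi/6]$. If an entry of $s(sI-F)^{-1}$ has modulus at most $M_0$ on the rays $\arg s=\pm\vartheta$, then the same entry of $e^{Ft}$ has modulus at most $3M_0$ for all $t\ge0$.*

**Lemma 3.** *Let $F_1,\ldots,F_J$ be fixed Hurwitz matrices, and consider*
$$\dot\xi_k=\theta_kF_k\xi_k+\sum_l\Delta_{kl}\xi_l,$$
*where $\theta_k>0$ and $\Delta_{kl}$ depend on a parameter. Suppose that, in some limit of the parameter, $\theta_{k+1}/\theta_k\to0$, $\|\Delta_{kl}\|=o(\theta_l)$ for $l\le k$, and $\|\Delta_{kl}\|=O(\theta_l)$ for $l>k$. Then the system is eventually Hurwitz, and*
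$$\sup_{t\ge0}|\xi_k(t)-e^{\theta_kF_kt}\xi_k(0)|\le o(1)|\xi(0)|.$$

## III. THE SET-UP

We use the model of [1] with scalar agents:
$$\dot x_i=f_i(x_i,t)+u_i+\bar d_i(t)+w_i(t),\qquad i=1,\ldots,N.$$
Here $\bar d_i$ is an unknown polynomial of degree less than $m$, and $w_i$ is bounded and piecewise continuous. The desired solution obeys $\dot x_i^*=f_i(x_i^*,t)$. Throughout, $m\ge1$.

### A. MULTIPLEX ARCHITECTURE

The protocol is
$$u_i=h_{i,0}+h^{(\tau)}_{i,0}+r_{i,1},\qquad \dot r_{i,k}=h_{i,k}+h^{(\tau)}_{i,k}+r_{i,k+1}\quad(1\le k\le m),$$
with $r_{i,m+1}=0$. The couplings $h_{i,k}$ use the current agent states, and the $h_{i,k}^{(\tau)}$ use states delayed by $\tau(t)\in[0,\tau_{\max}]$. They may use the reference, and they vanish on the desired solution. Put $e_i=x_i-x_i^*$ and $\zeta_{i,k}=r_{i,k}+\bar d_i^{(k-1)}$. In these coordinates the polynomials disappear from the dynamics.

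**Definition 1.** A *link* from agent $j$ to agent $i$ in layer $k$ is present if $h_{i,k}$ or $h^{(\tau)}_{i,k}$ depends on $x_j$. The case $j=i$ is included.

For linear couplings $h_{i,k}=-(K_ke)_i$, the links are the nonzero entries of $K_0,\ldots,K_m$. With $f_i=0$, $w=0$ and no delayed terms, the error dynamics is
$$\dot e=-K_0e+\zeta_1,\qquad \dot\zeta_k=-K_ke+\zeta_{k+1}\quad(1\le k\le m),\qquad\zeta_{m+1}=0.\tag{2}$$

### B. SCALABILITY AND CONTROL GOAL

**Definition 2.** The network is *exponentially scalable with overshoot $M$, rate $\lambda>0$ and gain $\gamma$* if these constants do not depend on $N$ and
$$|e(t)|\le Me^{-\lambda(t-t_0)}\Big(\sup_{I_0}|e|+\sup_{I_0}\max_i\sum_{k=1}^m|\zeta_{i,k}|\Big)+\gamma\sup_t|w(t)|\tag{3}$$
for all $t\ge t_0$, initial data, disturbances and admissible delays. Here $I_0=[t_0-\tau_{\max},t_0]$.

This is the form of the estimate in [1, Proposition 1]. Necessarily $M\ge1$. Our goal is to achieve (3) with few links and small $M$.

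The lower bounds concern the *integrator class*. In this class each $f_i$ is independent of $x_i$, and the couplings are time-invariant $C^1$ functions of the errors.

**Remark 1.** Condition C2 of [1], like that of [4], makes each diagonal block of the delay-free Jacobian Hurwitz. In the integrator class this block has characteristic polynomial $s^{m+1}-\sum_k(\partial h_{i,k}/\partial x_i)s^{m-k}$. No coefficient can vanish, so C2 requires at least $(m+1)N$ links, whatever norm or coordinate transformation is used.

### C. RUNNING EXAMPLE: ROBOT FORMATIONS

After feedback linearisation, each coordinate of the robots in [1] belongs to the integrator class, with $m=2$ to reject ramps. Their protocol uses up to twelve links per robot and coordinate. By Remark 1, C2 allows no fewer than three.

## IV. MAIN METHODOLOGICAL RESULTS

### A. LINKS VERSUS OVERSHOOT

**Proposition 1.** *Suppose a network in the integrator class satisfies (3) and has at most $(1+\varepsilon)N$ links, where $\varepsilon>0$. Then*
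$$M\ge\frac15\Big(\frac2{\sqrt3}\Big)^{(m+1)\left(\frac1{2\varepsilon}-1\right)}.$$
*If $M=1$, the network has at least $2N$ links.*

In particular, $N+o(N)$ links never give exponential scalability in this class. Any fixed positive density of extra links is enough.

**Proposition 2.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, $n=(m+1)/\varepsilon$, $\Lambda,\tau_{\max}\ge0$ and $\lambda,\gamma>0$. For every $N$ there are linear delay-free couplings $h_{i,k}=-(K_ke)_i$ such that:*

*(a) they have at most $(1+\varepsilon)N$ links when $N\ge N_0(m,\varepsilon)$;*

*(b) their coefficients and numbers of neighbours are bounded independently of $N$;*

*(c) estimate (3) holds with the given $\lambda,\gamma$ and with $M=n^{Cn}$, whenever each $f_i$ is $\Lambda$-Lipschitz in $x_i$ and $|h^{(\tau)}_{i,k}|\le\Lambda\sup_{[t-\tau_{\max},t]}|e|$.*

The delayed couplings in (c) are optional and are not counted in (a). They may have any topology and heterogeneous delays.

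**Proposition 3.** *Proposition 2 also holds with $M=1$ if $(1+\varepsilon)N$ is replaced by $(2+\varepsilon)N$.*

Let $M^*(m,\varepsilon)$ be the infimum of the overshoots achievable in the integrator class with at most $(1+\varepsilon)N$ links for all large $N$. Propositions 1–3 give the following.

**Corollary 1.** *For $0<\varepsilon\le1/4$ and $n=(m+1)/\varepsilon$,*
$$\frac n{28}-\log5\ \le\ \log M^*(m,\varepsilon)\ \le\ Cn\log n.$$
*For $\varepsilon>1$ we have $M^*(m,\varepsilon)=1$.*

**Remark 2.** A sparse protocol leaves bare chains of about $n$ integrators, and these cause the lower bound. In the construction, many such chains work at different frequencies and share one compensator. The difficulty is that the compensator's internal gains drift apart over this frequency range, which amplifies crosstalk between the chains. We reset these gains one at a time, in van der Corput order. The factor $\log n$ comes from (1).

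**Remark 3.** The links carry deviations $x_j-x_j^*$, rather than relative positions, and their coefficients are very large. The results describe the limits of the architecture and are not tuning rules.

### B. RUNNING EXAMPLE (CONTINUED)

Slightly more than two links per robot and coordinate give ramp rejection with $M=1$ in large formations. The same number suffices for polynomials of any fixed degree. With $1.01$ links the formation can still be made scalable. However, every protocol in the integrator class then has $M\ge\frac15(2/\sqrt3)^{147}>3\cdot10^8$.

## V. CONCLUSIONS AND FUTURE WORK

In the integrator class, the thresholds for exponential scalability and for unit overshoot are one and two links per agent, independently of $m$. Near the first threshold, the optimal $\log M$ is determined up to a logarithmic factor. Sequences of bounded discrepancy do not exist [14], so removing this factor appears to need another idea. We have not determined how $M^*$ grows with $m$ for $1/2\le\varepsilon\le1$, nor treated time-varying links.

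## APPENDIX

### A. PROOFS OF LEMMAS 2 AND 3

*Lemma 2.* The entry is rational and has no pole in the sector $|\arg s|\le\vartheta$, including infinity. By the maximum principle, it is bounded there by $M_0$. Invert the Laplace transform along the two rays for $|s|\ge1/t$, joined by the arc $|s|=1/t$ in the sector. This gives the bound
$$\frac{M_0}{\pi}\Big(\vartheta e+\int_1^\infty e^{-x/2}\frac{dx}x\Big)\le3M_0.\qquad\blacksquare$$

*Lemma 3.* Put $a_k=\theta_k\int_0^t|\xi_k|$. Variation of constants gives, uniformly in $t$,
$$a_k\le O(1)|\xi(0)|+O(1)\sum_{l>k}a_l+o(1)\sum_la_l.$$
Substituting backwards from $k=J$ yields $\sum_ka_k=O(|\xi(0)|)$. All solutions are therefore integrable, so the system is Hurwitz. Variation of constants also gives $\sup_t|\xi|=O(|\xi(0)|)$.

The forcing terms with $l\le k$ have $L^1$ norm $o(1)|\xi(0)|$. Those with $l>k$ change $\xi_k$ by at most $O(\theta_l/\theta_k)\sup_t|\xi|=o(1)|\xi(0)|$. ∎

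### B. PROOF OF PROPOSITION 1

Take $\tau\equiv0$ and $w=0$, and linearise at zero. This gives (2) with no additional links, and (3) passes to the linearisation. Since (2) is observable from $e$, it is Hurwitz. In particular $K_m$ is nonsingular, so there is a permutation $\pi$ with $(K_m)_{\pi(j),j}\ne0$ for all $j$.

If $M=1$, start from $\zeta=0$ with $e$ the $i$-th unit vector. Differentiating $|e_i(t)|\le e^{-\lambda t}$ at zero gives $(K_0)_{ii}\ge\lambda$. Layers $0$ and $m$ then contain at least $N$ links each, which proves the second claim.

For the first claim, call the layer-$m$ link $j\to\pi(j)$ *plain* if, over all layers of (2), it is the only link leaving $j$ and the only link entering $\pi(j)$. At most $2\varepsilon N$ of these $N$ links are not plain.

No cycle of $\pi$ is entirely plain. Such a cycle would be an isolated subsystem with characteristic polynomial $s^d-\text{const}$, $d\ge2$, which is not Hurwitz. The plain links therefore partition the agents into at most $2\varepsilon N$ paths. One of these, $j_0\to\cdots\to j_p$, has $p\ge1/(2\varepsilon)-1$. We may assume $p\ge1$, since otherwise the claim is trivial.

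For $\zeta(0)=0$, the Laplace transform of $e$ is $\Phi(s)e(0)/s$, where
$$\Phi=(I+\Psi)^{-1},\qquad\Psi=\sum_{k=0}^mK_ks^{-k-1}.$$
By (3), $|\Phi_{ij}(s)|\le M|s|/\operatorname{Re}s\le2M$ for $|\arg s|\le\pi/3$.

Put $d=(m+1)p$ and $S=\Phi_{j_0j_0}$. For some $\omega>0$,
$$g:=\prod_{r=1}^p(-\Psi_{j_rj_{r-1}})=\pm(\omega/s)^d.$$
Rows $j_1,\ldots,j_p$ of $(I+\Psi)\Phi=I$ and columns $j_0,\ldots,j_{p-1}$ of $\Phi(I+\Psi)=I$ give
$$gS=\Phi_{j_pj_0},\qquad S-1=g\,\Phi_{j_0j_p}.$$
Hence, in the sector,
$$|S|\le2M\min(1,|s/\omega|^d),\qquad|S-1|\le3M\min(1,|\omega/s|^d).$$

The functions $S(1+\omega/s)^d$ and $(S-1)(1+s/\omega)^d$ are thus rational and bounded in the sector. For $\arg z=\pm\pi/3$ we have $|1+z|\le\sqrt3\max(1,|z|)$, so their boundary values are at most $2M3^{d/2}$ and $3M3^{d/2}$. The maximum principle at $s=\omega$ gives
$$1\le|S(\omega)|+|S(\omega)-1|\le5M(\sqrt3/2)^d.\qquad\blacksquare$$

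### C. MANY LONG CHAINS WITH ONE COMPENSATOR

A *chain* of length $p$ and rate $\omega>0$ is the system $\dot z_j=\omega z_{j-1}$, $1\le j\le p$. Its input is $z_0$, its output is $z_p$, and $z_1,\ldots,z_{p-1}$ are its *interior* states.

A *circuit* is a finite set of chains whose input vector is a constant real matrix $\Gamma$ times their output vector. Its state matrix is $F=\mathsf A+\mathsf B\Gamma\mathsf C$, where $\mathsf C$ selects the outputs. Thus $\mathsf C\mathsf C^{\mathsf T}=I$ and $\mathsf A\mathsf C^{\mathsf T}=0$. The matrix $F$ is nonsingular exactly when $\Gamma$ is.

Let $\Phi(s)$ now denote the interior rows and columns of $s(sI-F)^{-1}$. Its column $a$ is the response to a unit signal added at state $a$, that is, to the equation $z_a=(\omega/s)z_{a-1}+1$.

Let $L$ exceed a sufficiently large absolute constant. Choose $\vartheta\in[2\pi/3,5\pi/6]$ with $L\vartheta\in2\pi\mathbb Z$, and put $Y=s^L$. On *the rays* $\arg s=\pm\vartheta$ we have $Y>0$. We write $\lesssim$ for an inequality up to a factor $L^{O(L)}$, with an absolute implied constant, and $\approx$ when it holds in both directions.

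**Lemma 4.** *There is a circuit with $4L^2$ chains of length $L$ and $2L$ chains of length one whose eigenvalues are real and negative, and for which all entries of $\Phi$ have modulus $\lesssim1$ on the rays.*

*Proof.* **Step 1: lags and rings.** For $c>0$, a *lag* $1/(1+Y/c)$ with input $v$ is a chain of length $L$ and rate $c^{1/L}$, fed by $v-z_L$. Put $\sigma=s/c^{1/L}$ and add a unit signal at an interior state $a$. Then
$$(1+\sigma^L)z_j=\sigma^{L-j}v+\begin{cases}\sigma^{L+a-j},&j\ge a,\\-\sigma^{a-j},&j<a.\end{cases}\tag{4}$$
On the rays, $|z_j|\le|v|+1$. Since $1\le a<L$, the added signal reaches the output with modulus at most $\min(1,|\sigma|)$.

Set $T=L^2$, $q=2^L$ and $\rho=1+1/T$. For $1\le k\le T$ put
$$a_k=q^k,\qquad b_k=\rho q^{k-1},\qquad r(k)=\lfloor L\chi_k\rfloor+1.$$
For $0\le i\le L$ define
$$U_i(Y)=\prod_{r(k)\le i}(1+Y/b_k)\prod_{r(k)>i}(1+Y/a_k).$$
For $1\le r\le L$, *stage* $r$ has transfer function
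$$H_r(s)=\frac1s\,\frac{U_r}{U_{r-1}}=\frac1s\Big(\gamma_{r,0}+\sum_{r(k)=r}\frac{\gamma_{r,k}}{1+Y/a_k}\Big).$$
We realise it as written: lags in parallel, followed by a chain of length one.

Connect the stages in a *ring* with inputs $p_1,\ldots,p_L$ and output $v_0$:
$$v_0=H_1v_1,\qquad v_r=H_{r+1}v_{r+1}+p_r\quad(1\le r<L),\qquad v_L=p_L-v_0.$$
The loop gain is $R=U_L/(YU_0)$. The characteristic polynomial is a constant multiple of
$$E(Y)=YU_0+U_L,$$
and the transfer function from $p_i$ to $v_0$ is $s^{L-i}U_i/E$.

We take two rings. The first is as above, with $E_1=E$ and $U_{1i}=U_i$. The second has all rates multiplied by $\rho^{2/L}$, so that
$$E_2(Y)=E(Y/\rho^2),\qquad U_{2i}(Y)=\rho^{-2(L-i)/L}U_i(Y/\rho^2).$$
We also take a *bank* of $2T$ lags, one for each factor of
$$Q(Y)=\prod_{k=1}^T\Big(1+\frac{Y}{\rho^4q^k}\Big)\Big(1+\frac{Y}{\rho^5q^{k-1}}\Big).$$
Every lag in the bank is fed by the sum $u$ of the two ring outputs. The numbers of chains are as claimed.

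**Step 2: locating the roots.** With $a_0=0$,
$$R(Y)=\rho^{-T}\frac{a_T}{Y+a_T}\prod_{j=0}^{T-1}\frac{Y+b_{j+1}}{Y+a_j}.$$
For $0\le k<T$ and $a_k<-Y<b_{k+1}$, this gives
$$R=\kappa(Y)\frac{Y+b_{k+1}}{Y+a_k},\qquad\kappa(Y)=\rho^{-k-1}(1+O(1/q))\in[1/3,2].$$
Here $R$ runs from $-\infty$ to $0$. So $E$ has a root $-c_k$ with $c_k=(a_k+\kappa b_{k+1})/(1+\kappa)$ for some $\kappa\in[1/3,2]$.

For $-Y>a_T$ we have $R=\kappa(Y)a_T/(Y+a_T)$ with $\kappa(Y)\in[1/3,1/2]$. This gives one more root, with $c_T\in[4a_T/3,3a_T/2]$. These are all $T+1$ roots of $E$, and $E(0)=1$.

Let $\mathcal Z$ consist of $a_1,\ldots,a_T$, all $b_k$ and $c_k$, the multiples of these numbers by $\rho^2$, and the moduli of the roots of $Q$. It splits into groups of at most eight points in $[q^k/4,2q^k]$, $0\le k\le T$. All the listed numbers are distinct, and consecutive ones have ratio at least $1+1/(8T)$.

**Step 3: envelopes.** For $P=p_0\prod_c(1+Y/c)$, with distinct $c\in\mathcal Z$, put
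$$y=|Y|,\qquad P^\flat(y)=|p_0|\prod_c\max(1,y/c).$$
Only boundedly many $c$ are within a factor 2 of $y$, and the relative errors of the other factors decay geometrically. Thus $|P(Y)|=O(P^\flat(y))$ for all complex $Y$. By the separation in Step 2,
$$|P(Y)|\approx P^\flat(y)\qquad\text{if }Y>0\text{ or }-Y\in\mathcal Z,\tag{5}$$
where a vanishing factor, if there is one, is omitted.

Let $W(y)=\prod_{k=1}^T\max(1,y/q^k)$, and let $\hat y$ be the point of $[1,q^T]$ nearest to $y$. Replacing every $c$ by the power $q^k$ of its group changes an envelope by a bounded factor, because $\rho^T\le e$. Moreover, (1) gives
$$\log_q(U_i^\flat/W)=\#\{k\le\log_q\hat y:r(k)\le i\}+O(1)=\frac iL\log_q\hat y+O(\log L).$$
Since $q^{O(\log L)}=L^{O(L)}$, we obtain for both rings
$$U_i^\flat\approx W\hat y^{\,i/L},\qquad E^\flat\approx W\max(1,y),\qquad Q^\flat\approx W^2\hat y.\tag{6}$$

There are two consequences. First, evaluating the partial fraction coefficients by (5) gives
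$$|\gamma_{r,k}|\lesssim a_k^{1/L}\qquad(k\ge1).\tag{7}$$

Second, a product of $j\le L$ cyclically consecutive stages is $s^{-j}$ times at most two ratios of the $U_i$. On the rays it therefore has modulus $\approx(\hat y/y)^{j/L}$. There $R>0$, so $1+R\approx\max(1,\hat y/y)$. Every transfer function between stage inputs or outputs of a ring is, up to sign, such a product divided by $1+R$. Hence
$$\text{all these ring transfer functions have modulus}\lesssim1\text{ on the rays.}\tag{8}$$

**Step 4: placing the poles.** Write $\Omega=E_1E_2Q=\prod_c(1+Y/c)$, which has degree $4T+2$. Our target polynomial is
$$D(s)=\prod_c(1+s/c^{1/L})^L.$$
Each interval $[x,2x]$ contains $O(1)$ of the numbers $\omega=c^{1/L}$. Thus $\sum_\omega\min(|s|/\omega,\omega/|s|)=O(1)$. For $|z|\le1$ we have $|1+z|\le e^{|z|}$, and also $|1+z|\ge e^{-2|z|}$ when $|\arg z|\le5\pi/6$. It follows that
$$|D(s)|\lesssim\Omega^\flat(y)\ \text{ everywhere},\qquad|D(s)/\Omega(Y)|\approx1\ \text{ on the rays}.\tag{9}$$

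The leading coefficients of $D(s)$ and $\Omega(s^L)$ agree, so
$$D(s)-\Omega(Y)=\sum_{i=1}^Ls^{L-i}P_i(Y),\qquad\deg P_i\le4T+1.$$
Each summand is extracted by averaging over rotations of $s$ by $L$-th roots of unity. By (9), $|P_i(Y)|\lesssim y^{i/L-1}\Omega^\flat(y)$.

Fix $i$. The polynomials $Z_1=U_{1i}E_2$ and $Z_2=U_{2i}E_1$ are coprime and have degree $2T+1$. There are therefore unique real polynomials $X_{1i},X_{2i}$ of degree at most $2T$ with
$$Z_1X_{1i}+Z_2X_{2i}=P_i.\tag{10}$$
Feed input $i$ of ring $\alpha\in\{1,2\}$ with $-(X_{\alpha i}/Q)u$. By partial fractions, this is a linear combination of $u$ and the outputs of the bank. Every chain input is now a linear function of chain outputs, so we have a circuit.

With the loop opened at $u$, its characteristic polynomial is a multiple of $\Omega(s^L)$. By (10), the return difference is
$$1+\sum_{\alpha,i}\frac{s^{L-i}U_{\alpha i}}{E_\alpha}\frac{X_{\alpha i}}Q=\frac D\Omega.$$
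The closed-loop characteristic polynomial is therefore a multiple of $D$, whose roots are real and negative.

**Step 5: bounding the feedback.** At a root $-c$ of $Z_2$ we have $c\in[1/4,2q^T]$. By (5), (6) and (10),
$$|X_{1i}(-c)|=\Big|\frac{P_i(-c)}{Z_1(-c)}\Big|\lesssim c^{i/L-1}\frac{E^\flat(c)Q^\flat(c)}{U_i^\flat(c)}\approx Q^\flat(c).$$
Also $Z_2^\flat/Q^\flat\approx\psi$, where $\psi(y)=\hat y^{\,i/L-1}\max(1,y)$. This function is nondecreasing, and $\psi(y)/y$ is nonincreasing. Lagrange interpolation at the $2T+1$ roots of $Z_2$ gives, for all $Y$,
$$\frac{|X_{1i}(Y)|}{Q^\flat(y)}\lesssim\sum_c\frac{\psi(y)}{\psi(c)\max(1,y/c)}\le2T+1.$$
The same argument applies to $X_{2i}$. By (5), $|X_{\alpha i}/Q|\lesssim1$ on the rays, and the coefficient of each lag in its partial fraction expansion has modulus $\lesssim1$.

**Step 6: bounding $\Phi$.** Work on the rays, open the loop at $u$, and add a unit signal at an interior state.

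If the state is in the bank, the signal reaches the ring inputs with size $\lesssim1$, by (4) and Step 5. If it is in a lag of a stage, it reaches the stage output with size $\lesssim(a_k^{1/L}/|s|)\min(1,|s|/a_k^{1/L})\le1$, by (4) and (7). In either case, (8) bounds all stage inputs and both ring outputs by $\lesssim1$. The same bounds hold for a unit signal at the input of the bank.

Closing the loop divides $u$ by $D/\Omega$, whose modulus is $\approx1$. So every lag input has size $\lesssim1$, and by (4) so does every interior state. ∎

### D. A SPARSE CLUSTER

A *cluster* is a Hurwitz system (2) on a finite set of agents. It has *overshoot $M$* if, for some $\sigma>0$, we have $|e(t)|\le Me^{-\sigma t}|e(0)|$ whenever $\zeta(0)=0$. A bound $|e(t)|\le M'|e(0)|$ gives overshoot $2M'$ by taking $\sigma$ small.

**Lemma 5.** *Let the integer $\ell$ exceed a sufficiently large absolute constant, and put $L=\ell(m+1)-1$. There is a cluster with at most $1+4/\ell$ links per agent and overshoot $L^{O(L)}$.*

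*Proof.* **Step 1: reversing the circuit.** Take the circuit of Lemma 4. Define its *reverse* by inverting $\Gamma$ and every rate. The equations of the two circuits are exchanged by reading each chain backwards and replacing $s$ by $1/s$. The eigenvalues of the reverse are therefore the reciprocals of the original ones.

If a unit signal is added at an interior state $a$, then
$$z_{a-1}=(s/\omega)(z_a-1),\qquad z_a-1=(s/\omega)z_{a+1}-1.$$
After relabelling, the reverse thus has interior transfer matrix $I-\Phi(1/s)$. By Lemma 2, both circuits have transition matrices whose interior entries are $\lesssim1$ in modulus at all times.

**Step 2: sharing the matrix $\Gamma$.** Let $J=4L^2+2L$ be the number of chains. For $1\le k\le J$, let $F_k=\mathsf A_k+\mathsf B_k\Gamma_k\mathsf C$ describe the original circuit if $k$ is odd, and its reverse if $k$ is even. Put $\theta_k=\delta^k$ and form the ladder
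$$\dot z_k=\theta_k\big(\mathsf A_kz_k+\mathsf B_k(v_{k-1}-v_{k+1})\big),\qquad v_k=\mathsf Cz_k,$$
with $v_0=\Gamma v_1$ and $v_{J+1}=0$. Here $z_k$ is the whole state of copy $k$. This is a circuit with $J^2$ chains. Its interconnection matrix has at most $3J^2$ nonzero entries, because $\Gamma$ appears only once.

Set $\xi_k=z_k-\mathsf C^{\mathsf T}\Gamma_k^{-1}v_{k+1}$ and $\xi_0=0$. Since $\Gamma_{k+1}=\Gamma_k^{-1}$, we have $v_{k-1}-v_{k+1}=\mathsf C\xi_{k-1}+\Gamma_k\mathsf C\xi_k$. Hence, with $z_{J+1}=0$,
$$\dot z_k=\theta_k(F_k\xi_k+\mathsf B_k\mathsf C\xi_{k-1}),\qquad\dot\xi_k=\dot z_k-\mathsf C^{\mathsf T}\Gamma_k^{-1}\mathsf C\dot z_{k+1}.$$
Lemma 3 applies as $\delta\to0$. The interior components of $\xi$ and $z$ coincide, and $\xi(0)=z(0)$ when $z(0)$ is supported on interior states. We can therefore fix $\delta$ so that the ladder is Hurwitz and the interior entries of its transition matrix are $\lesssim1$ in modulus at all times. Call its state matrix $F$.

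**Step 3: realising chains by agents.** Let $\nu$ be large and put $\kappa=\nu^{-1/2}$.

For a chain of length $L$ and rate $\omega$, connect $\ell$ agents in series in layer $m$, with coefficients $\omega^{m+1}$. For $j<\ell$, agent $j$ then represents the chain states through
$$e_j=z_{j(m+1)},\qquad\zeta_{j,k}=\omega^kz_{j(m+1)-k}.$$
These errors $e_j$ are interior states, because $m\ge1$. Rescale the link into the last agent so that $\zeta_{\ell,1}=\nu\kappa z_L$, and give that agent the layer-0 feedback $-\nu e_\ell$. Its error is then $\kappa z_L/(1+s/\nu)$.

For a chain of length one, use one agent and scale its layer-$m$ inputs so that $\zeta_m=\nu^m\kappa z_1$. Give it self-links with gains $\binom m{k+1}\nu^{k+1}$ in layers $0\le k<m$. Its error is $\kappa z_1/(1+s/\nu)^m$.

Each nonzero entry of the interconnection matrix becomes one layer-$m$ link. In it, the chain output is replaced by $1/\kappa$ times the error of that chain's last agent.

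Each of these output filters has order $p\in\{1,m\}$. In the coordinates $(e,\zeta_1/\nu,\ldots,\zeta_{p-1}/\nu^{p-1})$, its matrix is $\nu$ times a companion matrix of $(s+1)^p$. Its equilibrium is a fixed vector times $\kappa$ times the chain output. Let $\eta$ collect the deviations from these equilibria. Then, for a fixed Hurwitz matrix $H$,
$$\dot\eta=\nu H\eta+O(1)\eta+O(\kappa)z,\qquad\dot z=Fz+O(1/\kappa)\eta.$$
By Lemma 3, this system is Hurwitz for large $\nu$, and its solutions are uniformly close to those of the decoupled system.

Suppose $\zeta(0)=0$. Then $z(0)$ is supported on interior states, and each filter has only its first component nonzero. By Lemma 2, applied to $(s/(s+1))^p$, the decoupled filter amplifies this component by at most $3\cdot2^m$. Each agent's error is either an interior state, or such a component plus $\kappa$ times a chain output. There are $L^{O(1)}$ agents, so the overshoot is $L^{O(L)}$ for large $\nu$.

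**Step 4: counting.** There are at least $4JL^2\ell$ agents. A long chain has $\ell$ internal links and a short one has $m$. As $m\le L$, the total number of links is at most
$$J(4L^2\ell+2Lm+3J)\le J(4L^2\ell+15L^2)\le(1+4/\ell)\,4JL^2\ell.\qquad\blacksquare$$

### E. PROOFS OF PROPOSITIONS 2 AND 3

**Lemma 6.** *Let $K'_0,\ldots,K'_{m-1}$ define a Hurwitz system (2) with $m-1$ integral layers. For large $\nu$, the matrices $K_0=\nu I$ and $K_k=\nu K'_{k-1}$, $1\le k\le m$, define a cluster with overshoot 1.*

*Proof.* Let $F'$ be the given state matrix and $K'$ the stack of the $K'_k$. With $\eta=e-\zeta_1/\nu$,
$$\dot\zeta=F'\zeta-\nu K'\eta,\qquad\dot\eta=-\nu\eta+K_0'\eta-(F'\zeta)_1/\nu.$$
Choose a norm $|\cdot|_*$ in which $F'$ has matrix measure at most $-\sigma<0$. Put $V=|\eta|+\nu^{-1/2}|\zeta|_*$. For large $\nu$,
$$D^+V\le\big(-\nu+O(\nu^{1/2})\big)|\eta|+\big(-\sigma\nu^{-1/2}+O(\nu^{-1})\big)|\zeta|_*\le-\tfrac\sigma2V.$$
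Moreover $|e|\le V$ for large $\nu$, with equality when $\zeta=0$. ∎

*Choice of clusters.* For Proposition 2, use Lemma 5 with the least admissible $\ell\ge8/\varepsilon$. This gives at most $1+\varepsilon/2$ links per agent. Since $L=O(n)$ and $n\ge2$, the overshoot is at most $M=n^{Cn}$.

For Proposition 3, apply Lemma 6 to the corresponding cluster with $m-1$ layers, or to $K_0'=1$ if $m=1$. This gives at most $2+\varepsilon/2$ links per agent and $M=1$.

Partition the $N$ agents into copies of the chosen cluster, with a bounded number left over. Give each leftover agent the one-agent cluster that Lemma 6 produces from the polynomial $(s+1)^m$. It has $m+1$ links and overshoot 1. The required link counts hold for large $N$.

*The estimate.* Let $F$ be the state matrix of either cluster type, and let $\Pi$ select $e$ from the state $z=(e,\zeta)$. For small $\sigma>0$, and then small $\beta>0$, the norm
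$$V(z)=\sup_{t\ge0}e^{\sigma t}\max\big(|\Pi e^{Ft}z|,\ \beta|e^{Ft}z|\big)$$
satisfies
$$|e|\le V(z)\le M|e|+C_1|\zeta|,\qquad V(e^{Ft}z)\le e^{-\sigma t}V(z).$$
Taking the maximum over clusters gives a norm on the whole network with the same properties. The constants $\sigma$ and $C_1$ do not depend on $N$.

Finally, replace each $K_k$ by $g^{k+1}K_k$, with $g\ge1$, and put $z=(e,\zeta_1/g,\ldots,\zeta_m/g^m)$. Under the hypotheses of (c), the full error dynamics is
$$\dot z=gFz+\varphi,\qquad|\varphi(t)|\le2\Lambda\sup_{[t-\tau_{\max},t]}|e|+|w(t)|,$$
where $F$ is now block diagonal over the clusters. With $C_2=M+C_1$,
$$D^+V\le-g\sigma V+2C_2\Lambda\sup_{[t-\tau_{\max},t]}V+C_2\sup_t|w(t)|.$$
Choose $g\ge\max(1,C_1)$ so that
$$g\sigma\ge\lambda+2C_2\Lambda e^{\lambda\tau_{\max}}+C_2/\gamma.$$
Then $|e|\le V\le M(|e|+|\zeta|)$, and Lemma 1 gives (3). This proves (c). The scaling creates no links, so (a) is preserved. Neither $g$ nor the cluster size depends on $N$, which proves (b). ∎
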